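# d + 1 MOVING TACTICS SUFFICE FOR ALMOST EVERY SMOOTH d-PARAMETER MIN-MAX PROBLEM ON CUBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearsall's Lagrange multiplier method presupposes that the maximizing player's strategies have been sorted into finitely many tactics, each with a differentiable optimal payoff. We ask how many tactics are needed. Suppose that the payoff is smooth, that the strategies form finitely many cubes, and that the d parameters (the multipliers and the minimizing player's variables) range over a compact set. Tactics of Pearsall's kind need not exist, even after a small perturbation. We therefore let a tactic be any continuous choice of best response on a closed set of parameters. After the addition of almost any polynomial of sufficiently high degree in the maximizing player's strategy, d + 1 such tactics contain all best responses, and the optimal payoff is the maximum of d + 1 continuously differentiable functions. The number d + 1 cannot be lowered.

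## I. INTRODUCTION

A player who moves last switches between best responses as his opponent's strategy varies, and his optimal payoff has corners where he switches. Pearsall [11] deals with the corners by sorting the strategies into tactics, such as exhausting a missile defense or leaving the city alone. Each tactic has a differentiable optimal payoff, and the multiplier conditions are written for a probabilistic mix of tactics. He leaves the sorting to the analyst. Can it always be done, and how long must the list be?

The available answers are local. The reduction method of semi-infinite programming, surveyed by Hettich and Kortanek [9], writes an optimal payoff as a finite maximum of smooth functions near a point at which all maximizers are nondegenerate. With two or more parameters, however, degenerate maximizers cannot be perturbed away. Bryzgalova [5] found the local normal forms of generic maximum functions of at most six parameters. Matov [10] classified their germs up to homeomorphism for any number of parameters. A standard transversality count shows that with d parameters at most d + 1 strategies are generically tied at one point. None of this says how many tactics serve all parameter values at once. Indeed, we shall exhibit problems that never have more than two best responses and yet need more than d/2 tactics.

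In this paper we show that d + 1 tactics suffice over an entire compact set of parameters, for almost every smooth payoff on finitely many cubes, provided the tactics may move with the parameters. The number does not depend on the dimension of the strategies or on the number of local maxima.

The problem is one of coloring a space with closed sets, as studied for maps without fixed points by Aarts, Fokkink and Vermeer [1]. We borrow from Schwarz [12] the method of comparing dimension with connectivity. At a tie among k nondegenerate maximizers, the connectivity we need is that of the complex Hom(K_k, K_n) of Babson and Kozlov [4]. Our main task is to obtain a corresponding estimate at degenerate maximizers without classifying them. The conclusion resembles Averkov and Henk's description of a simple d-polytope by d polynomial inequalities [3], but here a function is reproduced, and not only a set.

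The result is stated in Section II. Section III derives conditions for a coloring, Section IV verifies them for smooth payoffs, and Section V completes the proof. The remaining Sections return to the multiplier method and show by examples what cannot be improved.

## II. THE MIN-MAX PROBLEM (WITH MOVING TACTICS)

Let H(x,Y) be the payoff, C(x) the maximizing player's use of resources, and V his vector of multipliers. Put z = (V,Y) and

$$L(x,z)=H(x,Y)-V\cdot C(x),\qquad \phi(z)=\max_{x\in S}L(x,z).$$

A maximizer is called a *best response* to z. The special form of L plays no part until Section VI. We assume only:

1. S is a finite disjoint union of closed unit cubes, each of dimension at most N. Single points are allowed.
2. L is infinitely differentiable on a neighborhood of S × ℝ^d, where d ≥ 1.
3. The parameters of interest form a compact set Z ⊂ ℝ^d.

A *moving tactic*, or simply a tactic, is a continuous map x_j: E_j → S, defined on a closed set E_j ⊂ Z, whose values are best responses. A list of tactics is *complete* if every best response to every z ∈ Z equals x_j(z) for some j with z ∈ E_j.

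A seesaw with three arms shows what is gained by letting tactics move. Let a₁, a₂, a₃ be unit vectors at 120° in the plane. Three outer seats pay a_i·z, and a center seat pays 1. The center seat is best on a triangle. Every two seats are tied somewhere, so four fixed tactics are required. Now cut the triangle into three closed quadrilaterals by joining its centroid to the midpoints of its sides. Let tactic i take seat i wherever that seat is best, and take the center seat on the quadrilateral farthest from that region. These three tactics are complete.

Let P be the vector space of functions on S that are polynomials of degree at most D on each cube.

**Theorem.** *Let Assumptions 1 through 3 hold, and let D exceed a bound depending only on N and d. For all p in an open subset of P whose complement has measure zero, the following statements hold with L(x,z) + p(x) in place of L.*

1. *There is a complete list of d + 1 tactics x_j: E_j → S.*
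2. *There are continuously differentiable functions g_j ≤ φ on ℝ^d such that g_j = φ exactly on E_j, and ∇g_j(z) = ∇_zL(x_j(z),z) there. In particular,*

$$\phi=\max(g_1,\dots,g_{d+1})\quad\text{on } Z.$$

## III. SUFFICIENT CONDITIONS FOR A COLORING

Let π: Λ → B be a proper continuous map of locally compact metric spaces with finite, possibly empty, fibers. A *coloring* by a finite set J is a cover of Λ by closed sets Γ_j, j ∈ J, each meeting every fiber at most once. A point may have several colors. If Λ is the graph of the best responses over Z, a coloring is the same thing as a complete list of tactics, because S is compact.

Colorings over two closed sets, or over two open sets, can be glued if they agree over the intersection. A coloring can be pulled back along any continuous map of base spaces that is covered by a continuous map injective on fibers.

A *family* over a space E is a coloring of π × id_E. Let Δ^i be the closed i-simplex, with ∂Δ⁰ empty. We define two numbers, possibly infinite.

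- The *index* of π is the least integer w ≥ 1 such that, for every J and every 0 ≤ i ≤ |J| − w, every family over ∂Δ^i extends over Δ^i.
- The *local index* κ(y) is defined in the same way, except that the family is given only over a neighborhood of y in B, and the extension is required only over a smaller neighborhood.

To extend a family it is enough to deform it, by a family over ∂Δ^i × [0,1], into one that extends.

**Lemma 1.** *(a) Suppose that a retraction B → B′ is covered by a retraction Λ → π⁻¹(B′) injective on fibers. Then restriction to B′ does not increase the local index at any point of B′. (b) If E is convex, the local index of π × id_E at (y,e) equals κ(y).*

*Proof.* For (a), pull the family back, extend it, and restrict. One inequality in (b) follows from (a). For the other, contract a convex neighborhood of e to e. This deforms the given family into the pullback of a family for π. ∎

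The next step is to show that separate groups of best responses can share a stock of colors without waste.

**Lemma 2.** *Suppose that over a neighborhood of y the space Λ is the disjoint union of closed sets Λ₁ and Λ₂, with local indices w₁ and w₂ at y. Then κ(y) ≤ w₁ + w₂.*

*Proof.* We require two standard facts about CW complexes [8]. Here (−1)-connected means nonempty, and lower connectivity is no condition.

(i) If every intersection of t members of a nonempty finite collection of subcomplexes is (k − t + 1)-connected, their union is k-connected. This follows by induction from the theorems of van Kampen, Mayer–Vietoris and Hurewicz.

(ii) An (a − 1)-connected pair is equivalent, relative to its subcomplex, to a pair whose remaining cells have dimension at least a. Hence the product of an (a − 1)-connected pair and a (b − 1)-connected pair is (a + b − 1)-connected.

Let X_l(I) be the simplicial set whose i-simplices are the germs at y of families over Δ^i for Λ_l, with colors in I. A simplex retracts onto each of its horns, so X_l(I) is a Kan complex. The hypothesis therefore says that X_l(I) is (|I| − w_l − 1)-connected. We use the same symbols for geometric realizations. Note that X_l(I) ∩ X_l(I′) = X_l(I ∩ I′).

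Fix J with |J| = n, put w = w₁ + w₂, and suppose n ≥ w. Let X be the corresponding Kan complex for Λ and J. Define

$$X^0=\bigcup_{I\subset J}X_1(J\setminus I)\times X_2(I)\subset X,\qquad X^1=\bigcup_{I\subset J}\operatorname{Cone}X_1(J\setminus I)\times X_2(I).$$

The cones have a common apex, and the cone on the empty set is that apex. Contracting the cones deforms X¹ onto X₂(J), so X¹ is (n − w₂ − 1)-connected.

Put ∂_I = ⋃_{j∈I} X₂(I∖{j}). By (i) it is (|I| − w₂ − 2)-connected. Now build X¹ from X⁰ by adding its terms in order of increasing |I|. The step for I attaches the product of pairs

$$\big(\operatorname{Cone}X_1(J\setminus I),\,X_1(J\setminus I)\big)\times\big(X_2(I),\,\partial_I\big).$$

The first pair is (n − |I| − w₁)-connected and the second is (|I| − w₂ − 1)-connected; for pairs, a negative number imposes no condition. By (ii) the product is (n − w)-connected. Thus (X¹,X⁰) is (n − w)-connected, and X⁰ is (n − w − 1)-connected.

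Finally, take a family for Λ over ∂Δ^i, with i ≤ n − w. For each color j and each l, consider the set of s ∈ ∂Δ^i such that j appears on Λ_l over (y,s). The two sets belonging to j are compact and disjoint, so no simplex of a fine subdivision Σ of ∂Δ^i meets both. A color absent over {y} times a closed simplex is also absent nearby, since π is proper. The family therefore defines a simplicial map Σ → X⁰.

This map is null-homotopic. Since X is a Kan complex, it extends to a simplicial map into X from the cone on Σ, which triangulates Δ^i. Gluing the finitely many germs gives the required extension. For i = 0 we need only that X⁰ is nonempty. ∎

Suppose now that π is a simplicial map of finite complexes. Having finite fibers, it is injective on each simplex. Simplices of these complexes are taken to be open unless called closed. Over the open star of a simplex σ, the map π is the product of id_σ with the *transverse map*

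$$\coprod_{\tilde\sigma\text{ over }\sigma}\operatorname{Cone}(\operatorname{lk}\tilde\sigma)\longrightarrow\operatorname{Cone}(\operatorname{lk}\sigma),\tag{1}$$

where lk denotes the link and the cones are open. By Lemma 1, κ has a constant value κ(σ) on σ, equal to the local index of (1) at the apex.

**Lemma 3.** *(a) Let a coloring with n colors be given over a neighborhood of a subcomplex A. If κ(σ) + dim σ ≤ n for every σ outside A, there is a coloring of π with these colors that agrees with it over A. (b) If w ≥ 1 and κ(σ) + dim σ ≤ w for every σ, then π has index at most w.*

*Proof.* (a) Add the simplices one at a time in order of increasing dimension. Suppose that a closed neighborhood U of the current subcomplex is colored and that σ is next. Choose a closed disk e ⊂ σ with σ∖int e in the interior of U. Choose a closed transverse cone Q so small that ∂e × Q ⊂ U.

Since dim e ≤ n − κ(σ), the coloring over ∂e × Q′ extends over e × Q′ for some smaller closed cone Q′ ⊂ int Q. Glue this to the old coloring over U∖(int e × int Q). The two closed sets meet in ∂e × Q′, and their union is a neighborhood of the enlarged subcomplex.

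(b) Let i ≤ |J| − w. A family over ∂Δ^i extends to a neighborhood of ∂Δ^i by radial projection. Order the vertices of B, lift the order to each simplex of Λ, and give π × id the resulting product triangulation. A simplex lying in σ × Δ^i has dimension at most dim σ + i and local index κ(σ). Apply (a) with A = B × ∂Δ^i. ∎

**Lemma 4.** *If exactly one simplex σ̃ lies over σ, then κ(σ) is at most the index of the map lk σ̃ → lk σ.*

*Proof.* Take a family for (1) over a small closed cone, with radial coordinate ρ ∈ [0,1]. Deform it with a parameter t ∈ [−1,1]. For t < 0 leave it unchanged. For t ≥ 0 give the apex every color, and off the apex pull the family back by ρ ↦ (1 − t)ρ + t. The color sets are closed. They are injective on fibers because the apex is alone in its fiber.

At t = 1 we have the cone on a family for the map of links. Extend that family and take its cone, again giving the apex every color. ∎

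## IV. THE SUFFICIENT CONDITIONS WITH SMOOTH PAYOFF FUNCTIONS

We now treat p as a further parameter. Write ω = (z,p) ∈ Ω = ℝ^d × P and F(x,ω) = L(x,z) + p(x). Let π: Λ → Ω be the projection of the graph of best responses. Our object is to show that the local index exceeds j only in codimension j.

For x⁰ ∈ S let 𝓔 be the ring of smooth germs at x⁰, with maximal ideal 𝔪. Let 𝒥 be the ideal generated by the functions x_i(1 − x_i)∂F/∂x_i, with ω fixed. The *multiplicity* of x⁰ is the dimension of Q(x⁰,ω) = 𝓔/𝒥. It is at least 1 at a best response. Let ν(ω) be the sum of the multiplicities of the best responses.

**Lemma 5.** *There is an M ≥ 2, depending only on N and d, with the following property. If D > (d + 1)M, then for almost every p we have ν(z,p) ≤ (d + 1)M for all z.*

*Proof.* Choose d + 2 relatively open faces S_i of the cubes, with repetitions allowed. If distinct points x_i ∈ S_i are best responses, the derivatives of F along these faces vanish and the values of F agree. Since D ≥ 2d + 3, Hermite interpolation shows that these Σ dim S_i + d + 1 conditions are independent in p. Their solutions (x₁,…,x_{d+2},z,p) form a manifold of dimension dim P − 1, whose projection to P has measure zero. So for almost every p there are never more than d + 1 best responses.

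To bound each multiplicity we follow an argument of Tougeron [15]. In coordinates centered at x⁰, the ideal 𝒥 is generated by x_i∂_iF for the active constraints and by ∂_iF for the other variables. By Nakayama's lemma, the multiplicity exceeds M exactly when dim 𝓔/(𝒥 + 𝔪^{M+1}) > M. This defines an algebraic set A_M of jets of order M + 1.

Put m = M + 2. Any such jet f has the extension f + Σx_i^m. The highest terms of its generators are multiples of x_i^m or x_i^{m−1}, so by Bézout's theorem its multiplicity is at most m^N. Hence, for M′ = max(m, m^N), the set A_{M′} lies over A_M and meets each fiber in a proper algebraic subset. The codimension of A_M therefore tends to infinity.

Choose M so that this codimension exceeds N + d for every type of face. On each open face, the map from (x,z,p) to the (M + 1)-jet of F is a submersion. The preimage of A_M is thus a finite union of manifolds of dimension less than dim P, and it projects to a null set. ∎

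Fix such M and D, and put Ω⁰ = {ω : ν(ω) ≤ (d + 1)M}.

We require the Normal Form Theorem, which combines finite determinacy with versality. It is given in [2] for interior points and by Siersma [13] for corners; Damon [6] proves it in a form covering both. A convenient statement is the following. If a best response x⁰ to ω⁰ has finite multiplicity ν, then near (x⁰,ω⁰)

$$F(x,\omega)=f(\xi)+\sum_{i=1}^{\nu}u_i(\omega)e_i(\xi),\qquad \xi=\xi(x,\omega).\tag{2}$$

Here f and e₁ = 1, e₂,…,e_ν are polynomials, and u is smooth with u(ω⁰) = 0. The maps ξ(·,ω) form a smooth family of local diffeomorphisms preserving the cube and its bounding hyperplanes, with ξ(x⁰,ω⁰) = x⁰. The functions e_i∘ξ(·,ω⁰) are a basis of Q(x⁰,ω⁰).

To apply the Theorem, let ω⁰ ∈ Ω⁰ have best responses x₁,…,x_k with multiplicities ν₁,…,ν_k, and let u¹,…,u^k be the corresponding maps. We draw three conclusions.

First, every best response to a nearby ω is near some x_l. Those near x_l have total multiplicity at most ν_l, because the number of nearby complex zeros of the polynomial generators of 𝒥, counted with multiplicity, is conserved. So Ω⁰ is open and ν is upper semicontinuous on it.

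Second, (u¹,…,u^k) is a submersion at ω⁰. Indeed, the derivative of ξ in ω is tangent to the bounding hyperplanes. Differentiating (2) therefore shows that the derivative of u^l in a direction ṗ ∈ P lists the coordinates of ṗ in Q(x_l,ω⁰). On each cube, the direct sum of these algebras is a quotient of the polynomial ring, of dimension at most D. The polynomials of degree at most D span it, because their span grows with each degree until it is everything. We may thus complete (u¹,…,u^k) to smooth coordinates on Ω.

Third, write u^l = (u^l₁,v^l). Maximize the polynomial in (2), without the term u^l₁, over the part of the cube in a small closed ball about x_l. Let ψ_l(v^l) be the maximum, and let π_l project the graph of maximizers to the v^l-space. Put φ_l = u^l₁ + ψ_l(v^l). Near ω⁰ the space Λ splits into k disjoint closed pieces, and ξ identifies the l-th piece with

$$\pi_l\times\mathrm{id}\quad\text{over the set }\{\phi_l\ge\phi_{l'}\text{ for all }l'\}.\tag{3}$$

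In our smooth coordinates π is therefore isomorphic to a semialgebraic map with finite fibers. We call a small closed coordinate cube about ω⁰ a *chart*.

We also require Hardt's Triangulation Theorem [7], in this form. A continuous semialgebraic map with finite fibers from a compact semialgebraic set to a cube is simplicial for suitable triangulations. The triangulation of the cube is semialgebraic and has the boundary as a subcomplex. (Triangulate the cube so that the map is trivial over each simplex. Each sheet extends to the closed simplex, since its limit set at a boundary point is connected and finite. Then subdivide.)

It follows that the sets {κ > j} are semialgebraic in the interior of each chart. Their dimension is their topological dimension, so it does not depend on the chart.

**Lemma 6.** *For every j ≥ 0, the set {κ > j} has codimension at least j in Ω⁰. Equivalently, every interior simplex of a triangulated chart satisfies*

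$$\kappa(\sigma)\le\operatorname{codim}\sigma+1.\tag{4}$$

*Proof.* We prove the assertion near ω⁰ by induction on ν(ω⁰). There are two cases.

*Case 1: k ≥ 2.* Replace each coordinate u^l₁ by φ_l. This change is a semialgebraic homeomorphism. Work in a small open box in the new coordinates.

On the open set where φ_l is strictly largest, π is π_l × id and ν ≤ ν_l < ν(ω⁰). Every value of v^l in the box occurs there. By induction and Lemma 1, the local index κ_l of π_l exceeds j only on a semialgebraic set of codimension at least j in the v^l-space.

At an arbitrary point of the box, let I be the set of l for which φ_l is largest. The inequalities in (3) define a convex set in the new coordinates, so Lemmas 1 and 2 give

$$\kappa\le\sum_{l\in I}\kappa_l(v^l).$$

The variables φ_l and v^l are independent. Hence the set on which I and these κ_l take given values has codimension at least

$$(|I|-1)+\sum_{l\in I}(\kappa_l-1)=\sum_{l\in I}\kappa_l-1.$$

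This proves the assertion near ω⁰.

*Case 2: k = 1.* Triangulate a chart on which ν ≤ ν(ω⁰). We prove (4) for its interior simplices by a second induction, on q = codim σ.

If two or more simplices lie over σ, then (4) follows from Case 1 or the first induction hypothesis, applied at a point of σ. Otherwise Lemma 4 applies. If q = 0 the link is empty and κ(σ) = 1. If q ≥ 1, an i-simplex τ of the link corresponds to the interior simplex σ∗τ, of codimension q − i − 1. By (1), Lemma 1 and the second induction hypothesis, the map of links has local index at most q − i on τ. By Lemma 3(b) its index is at most q. Thus κ(σ) ≤ q. ∎

## V. A COMPLETE LIST OF d + 1 TACTICS

Inequality (4) involves codimension, whereas Lemma 3 involves dimension. We pass from one to the other by discarding the simplices of codimension greater than d and retracting the remainder onto a dual complex. All colorings in this Section use d + 1 colors.

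By Lemma 5, almost every p⁰ satisfies Z × {p⁰} ⊂ Ω⁰. For such a p⁰, write Z as a union of compact sets Z₁,…,Z_m and choose an open ball P₀ about p⁰, in such a way that each Z_i × P₀ lies in the interior of a chart K_i. Let G_i be the set of p ∈ P₀ such that π can be colored over a neighborhood in Ω of (Z₁ ∪ … ∪ Z_i) × {p}. Each G_i is open, and G₀ = P₀.

We shall show that every p ∈ G_{i−1} has a neighborhood almost all of which lies in G_i. It then follows by induction that G_m has full measure in P₀. Countably many balls P₀ cover almost all of P, so this proves Statement 1.

Let p ∈ G_{i−1}. Choose a closed ball P₁ ⊂ P₀ about p such that A = (Z₁ ∪ … ∪ Z_{i−1}) × P₁ lies in a colored open set U. Let A′ ⊂ U be a compact neighborhood of A. Triangulate π over K = K_i so finely that the union K⁰ of the closed simplices meeting A′ lies in U. Define:

- K′, the union of ∂K and all simplices of codimension greater than d;
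- K\*, the subcomplex of the barycentric subdivision spanned by the barycenters of the simplices outside K′.

Given a point of K∖K′, take its barycentric coordinates in the subdivision, multiply those belonging to vertices in K′ by 1 − t, and renormalize. This defines a deformation r_t from the identity to a retraction onto K\*. It keeps every point in its own simplex of K. The same formula in Λ covers r_t by maps that are bijective on fibers.

A simplex τ of K\* corresponds to a chain of simplices of K, each of codimension at most d. It lies in the largest member σ of the chain, so dim τ ≤ d − codim σ. By Lemma 1(a) and (4), the restriction of π to K\* has local index at most codim σ + 1 on τ. These two bounds add to d + 1. Lemma 3(a) therefore gives a coloring over K\* that agrees with the old one over K\* ∩ K⁰. We now have a coloring over K\* ∪ K⁰.

Choose a continuous function t: Ω → [0,1] that vanishes on an open neighborhood O ⊂ A′ of A and equals 1 outside A′. The map ω ↦ r_{t(ω)}(ω) sends K∖K′ into K\* ∪ K⁰. Pulling back gives a coloring over the open set K∖K′, which agrees with the old coloring over its intersection with O. So O ∪ (K∖K′) is colored.

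It follows that p′ ∈ P₁ lies in G_i whenever Z_i × {p′} misses the simplices of codimension greater than d. These simplices are semialgebraic in smooth coordinates, so they form a finite union of smooth manifolds of dimension less than dim P. Their projection to P has measure zero. Statement 1 is proved.

To obtain Statement 2 we adapt Whitney's extension formula. Absorb p into L and fix a tactic x: E → S. If E is empty, take g(z) = L(x⁰,z) − 1 for any x⁰ ∈ S. Otherwise let δ(z) be the distance from z to E. Whitney's construction [14, Chapter VI] supplies a smooth partition of unity χ_α on ℝ^d∖E with bounded overlap, and points z_α ∈ E. On the support of χ_α they satisfy, uniformly, |z − z_α| = O(δ(z)) and |∇χ_α(z)| = O(1/δ(z)). Set g = φ on E and

$$g(z)=\sum_\alpha\chi_\alpha(z)\,L(x(z_\alpha),z)\quad\text{off }E.$$

This is an average of payoffs, so g ≤ φ.

For a, b ∈ E put R_{ab}(z) = L(x(b),z) − L(x(a),z). Since R_{ab}(a) ≤ 0 ≤ R_{ab}(b), this function vanishes somewhere on the segment from a to b. By uniform continuity its gradient is bounded near E by ε(|a − b|), where ε is nondecreasing and tends to 0 at 0. Hence

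$$|R_{ab}(z)|\le\varepsilon(|a-b|)\,(|z-a|+|a-b|).\tag{5}$$

It follows that g(z) = L(x(a),z) + o(|z − a|) at each a ∈ E. So g is differentiable there, with the required gradient. For z outside E, let a be a nearest point of E. Since Σ∇χ_α = 0,

$$\nabla g(z)=\sum_\alpha\chi_\alpha(z)\nabla_zL(x(z_\alpha),z)+\sum_\alpha R_{az_\alpha}(z)\nabla\chi_\alpha(z).$$

By (5) the second sum tends to zero with δ(z), so ∇g is continuous. Finally, subtract from g a smooth nonnegative function whose zero set is E. This completes the proof of the Theorem. ∎

## VI. ON THE MULTIPLIER METHOD

Return to L = H − V·C, under Assumptions 1 and 2. Suppose that there are r resources with limits c, that the feasible Y form a compact set in ℝ^s, and that C(x̄) < c for some x̄. If the maximizing player may mix his strategies and need meet the limits only in expectation, Lagrange duality gives his value against Y as

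$$\min_{V\ge0}\ \{\phi(V,Y)+V\cdot c\}.$$

A minimizing V satisfies V·(c − C(x̄)) ≤ max H − min H, so it lies in a bounded set. Apply the Theorem to an increasing sequence of boxes. For almost every perturbation H + p, the min-max problem with mixed strategies is then exactly the problem of minimizing, over a box of multipliers and the feasible Y,

$$\max_{1\le j\le r+s+1}g_j(V,Y)+V\cdot c.$$

Pearsall's sufficient conditions carry over with g_j in place of his H_j\*. Let z⁰ = (V⁰,Y⁰), and let μ_j be probabilities that are positive only if z⁰ ∈ E_j. Suppose that z⁰ minimizes Σμ_jg_j + V·c over V ≥ 0 and feasible Y. Since g_j ≤ φ, it also minimizes φ + V·c, and Y⁰ is optimal. Since ∇_Vg_j(z⁰) = −C(x_j(z⁰)) whenever μ_j > 0, the mixture of the x_j(z⁰) meets the limits in expectation, with complementary slackness. It is therefore a best reply.

In a partitioned problem the Theorem applies to each cell separately. A city with one attack resource and two defense variables, such as interceptors and shelters, needs at most four moving tactics for almost every smooth damage function. The number of kinds of weapons does not matter.

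## VII. THREE ILLUSTRATIVE PROBLEMS

Each conclusion below holds for all sufficiently small p ∈ P.

**Problem 1: d + 1 cannot be lowered.** Let S consist of the vertices of a d-simplex, let L(x,z) = x·z, and let Z be the unit ball. For small p all d + 1 strategies are tied at an interior point of Z, so d + 1 tactics are needed. The gradient of φ has d + 1 distinct limits at that point, so d + 1 continuously differentiable functions are needed as well.

**Problem 2: Pearsall's tactics need not exist.** His functions H_j\* are suprema of affine functions of V, so they are convex in V. Take S = [0,1], no variable Y, and

$$C(x)=(x,x^2,x^3),\qquad H(x)=-x^4+8(x+x^2+x^3),\qquad Z=[1,15]^3.$$

We claim that φ is not the maximum on Z of finitely many differentiable convex functions, although for almost every p four moving tactics are complete.

Given a, b ∈ (0,1), take the cubic Hermite interpolant of −x⁴ + p at a, a, b, b. Choose V = V(a,b) so that Σ(8 − V_i)x^i is the negative of this interpolant, up to a constant. For p = 0 the numbers 8 − V_i lie in [−6,4], so for small p the point V(a,b) is interior to Z. The remainder formula gives

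$$L+p=\text{const}+(x-a)^2(x-b)^2\big(-1+p^{(4)}(\zeta)/24\big),\qquad \zeta=\zeta(x)\in[0,1].$$

The best responses to V(a,b) are therefore exactly a and b.

Suppose that φ were a finite maximum of the stated kind. At V(a,a), a function attaining the maximum is tangent to the affine payoff of a, because φ is differentiable there. By convexity it lies above that payoff throughout Z. Some one function must do this for two different strategies a and b. It then touches two different affine functions from above at V(a,b), contradicting differentiability.

This problem also shows that the g_j cannot in general be twice differentiable. If V₁ is changed by t from its value at V(a,a), then φ exceeds its tangent by an amount of order |t|^{4/3}.

**Problem 3: two-way ties can require many tactics.** Let d ≥ 4 and m = ⌊d/2⌋. For unit column vectors u ∈ ℝ^m and real t, the pairs (uu^T, tu) form an m-dimensional manifold. By Whitney's embedding theorem we may regard it as a submanifold of ℝ^d. Let z ↦ (Π(z),b(z)) be a smooth retraction of a tubular neighborhood onto it. Let 0 ≤ χ ≤ 1 be smooth and equal to 1 near the submanifold t = 0, with compact support in the part of the tube where |b| < 1. Take for Z a ball containing the support, and on the cube [−2,2]^m put

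$$L(x,z)=-|x|^4-|x|^2+\chi(z)\big(3\,x\cdot\Pi(z)x+b(z)\cdot x\big).$$

There are never more than two best responses. Where χ = 0 the payoff is strongly concave. Elsewhere the best responses lie in |x| < 1.9, and the payoff is strongly concave in the directions perpendicular to u. Maximizing in those directions leaves a function of x·u whose fourth derivative is −24 when p = 0, and is still negative for small p. Such a function has at most two maximizers.

At z = (uu^T, tu), with t and p small, the only candidates are two nondegenerate local maxima near u and −u. The difference of their values is close to 2t, together with its derivative in t. It vanishes at a unique small t(u), which is continuous and odd in u. Taking the maximum near u at this parameter value defines a continuous map from the sphere S^{m−1} into the graph of best responses. It sends antipodal points to distinct points of one fiber.

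By the Lusternik–Schnirelmann theorem, any cover of S^{m−1} by m closed sets has a member containing an antipodal pair. At least ⌊d/2⌋ + 1 tactics are therefore needed.

## VIII. CONCLUDING REMARKS

The result is open to three objections.

1. The payoff has been perturbed.
2. The functions g_j need not be convex in the multipliers.
3. The proof gives no practical procedure for finding the tactics.

They can be answered in part.

1. Some hypothesis is unavoidable. For L = z₁ cos x + z₂ sin x on [0,1], the function φ equals |z| on a sector. Its gradient has infinitely many limits at the origin, so no finite list exists. The perturbation we use may be arbitrarily small and does not involve the minimizing player's strategy.

2. Problem 2 shows that convexity must in general be given up with three resources, and the sufficient conditions of Section VI do not need it. We have not determined whether it can be retained with one or two resources.

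3. This objection stands, and our bound on D is surely far too large. The Theorem determines the length of the list that the analyst should look for. The cost of computing such a list remains open.
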